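# A Dual Inertial Algorithm of Generalized $f$-Projection for Monotone Operators and Generalized Mixed Equilibrium Problems in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the generalized $f$-projection onto the set of common solutions of a maximal monotone inclusion and a generalized mixed equilibrium problem in an Asplund space, which need not be reflexive. The algorithm performs its inertial and shrinking steps in the dual space. It requires that the two resolvents can be approximated to any accuracy. It converges strongly whenever the projection problem is well posed in the sense of Levitin and Polyak, and for a locally uniformly convex norm it converges only then. Both requirements hold for all consistent problems in strictly convex reflexive spaces with the Kadec–Klee property. Conversely, every non-Asplund space has an equivalent norm for which no deterministic method based on the same resolvents solves all well-posed problems. If the space contains $\ell_1$, this is so for every equivalent norm.

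*Keywords:* Inertial algorithm, Generalized $f$-projection, Maximal monotone operator, Generalized mixed equilibrium problem, Asplund space

## 1. Introduction

Inertial methods, which go back to Polyak [1], begin each step at a point extrapolated from the last two iterates. They are often combined with projections onto shrinking sets in order to obtain convergence in norm.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Given $\Psi:C\times C\to\mathbb R$, $\Phi:C\to E^*$ and $\varphi:C\to\mathbb R$, put
$$\Gamma(x,y)=\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x).$$
The generalized mixed equilibrium problem has the solution set
$$GMEP(\Psi,\Phi,\varphi)=\{x\in C:\Gamma(x,y)\ge0\ \ \forall y\in C\}.$$
It includes convex minimization, variational inequalities and the equilibrium problem of Blum and Oettli [2]. For a maximal monotone operator $S\subset E\times E^*$, we consider
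$$\Omega=GMEP(\Psi,\Phi,\varphi)\cap S^{-1}0 .$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [3]. Wu and Huang [4] introduced the generalized $f$-projection $\Pi^f$, which minimizes a functional $G$ recalled in Section 2. Li, Huang and O'Regan [5] applied it to relatively nonexpansive mappings, and Saewan [6] to maximal monotone operators.

In 2022, Umar, Kabir and Haruna [7] considered the following scheme, in which $J_r$ and $T_r$ are the resolvents of $S$ and $\Gamma$:
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
z_n=T_{r_n}J^{-1}\big(\beta_nJw_n+(1-\beta_n)JJ_{r_n}w_n\big),\\
C_{n+1}=\{z\in C_n:G(z,Jz_n)\le G(z,Jw_n)\},\\
x_{n+1}=\Pi^f_{C_{n+1}}x_0 .
\end{cases}\tag{1}$$
Their Theorem 3.1 gives $x_n\to\Pi^f_\Omega x_0$ in uniformly convex and uniformly smooth spaces. It assumes that $\Omega\neq\emptyset$, $D(S)\subset C$, $f$ is finite, convex and lower semicontinuous, $\alpha_n\in(0,1)$, $\limsup\beta_n<1$ and $r_n\to\infty$.

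Related methods need less geometry or treat more problems. Kimura and Takahashi [8] worked in strictly convex reflexive spaces with a Fréchet differentiable Kadec–Klee norm. Reich and Sabach [9], Orouji *et al.* [10] and Combettes and Nguyen [11] used Bregman projections in reflexive spaces. Recently, Uba [12] treated countably many problems in uniformly convex and uniformly smooth spaces. All these results assume reflexivity. Borwein and Lewis [13] obtained norm convergence of constrained minimizers in nonreflexive spaces, for objectives with weakly compact level sets.

These results lead us to ask in which Banach spaces the $f$-projection onto $\Omega$ can be computed from the two resolvents when $f$ supplies no compactness. We move the shrinking sets to the dual space, where they are weak\* compact, and obtain the following.

1. Suppose that $E$ is Asplund, that the resolvents can be approximated and that $\Omega$ meets the domain of $f$. Then our algorithm produces asymptotic solutions whose $G$-values do not exceed the optimal value in the limit. They converge strongly if the problem is well posed in the sense of Levitin and Polyak [14] (Theorem 3.1).
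2. In strictly convex reflexive Kadec–Klee spaces, the hypotheses on resolvents and well-posedness are automatic. Hence every problem covered by [7] is solved (Corollary 3.2).
3. Every non-Asplund space has an equivalent norm for which each deterministic method using these resolvents fails on some well-posed problem. No renorming is needed if $E$ contains $\ell_1$ (Theorem 3.4).

To our knowledge, neither this extension beyond reflexive spaces nor its converse has appeared before. Several tools are borrowed. The dual cuts are of the kind used in level methods [15], and the averaging weights are accuracy certificates in the sense of [16]. Lemma 2.6 adapts the selection technique of Jayne and Rogers [17]. The converse uses resisting oracles [18] and a counting argument in the spirit of Stegall [19].

## 2. Preliminaries

For $x\in E$ and $\rho\in E^*$, let
$$V(x,\rho)=\|x\|^2-2\langle x,\rho\rangle+\|\rho\|^2\ \ge\ (\|x\|-\|\rho\|)^2 .\tag{2}$$
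The normalized duality mapping is $Jx=\{\rho:V(x,\rho)=0\}$.

Fix $\sigma>0$, $\rho_0\in E^*$ and a proper convex lower semicontinuous function $f:E\to\mathbb R\cup\{+\infty\}$. Put
$$G(x,\rho)=V(x,\rho)+2\sigma f(x),\qquad g=G(\cdot,\rho_0).$$
Since $f$ has a continuous affine minorant, $g$ is coercive and bounded below. If $g$ has a unique minimizer on $\Omega$, this point is the *generalized $f$-projection* $\Pi^f_\Omega\rho_0$. For $\rho_0=Jx_0$ it is the point $\Pi^f_\Omega x_0$ of [7].

The norm has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. It is *locally uniformly convex* if $2\|x_n\|^2+2\|x\|^2-\|x_n+x\|^2\to0$ implies $x_n\to x$.

The space $E$ is *Asplund* if each of its separable subspaces has a separable dual. Equivalently, every nonempty weak\* compact subset of $E^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter (see [20]). Reflexive spaces, $c_0$ and the space of compact operators on $\ell_2$ are Asplund. So are finite products of Asplund spaces.

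Throughout, $S$ is maximal monotone, $\Phi$ is continuous and monotone, $\varphi$ is convex and lower semicontinuous, and for all $x,y,z\in C$:

- $(L_1)$ $\Psi(x,x)=0$;
- $(L_2)$ $\Psi(x,y)+\Psi(y,x)\le0$;
- $(L_3)$ $\limsup_{t\downarrow0}\Psi(tz+(1-t)x,y)\le\Psi(x,y)$;
- $(L_4)$ $\Psi(x,\cdot)$ is convex and lower semicontinuous.

Then $\Gamma$ also satisfies $(L_1)$–$(L_4)$, and
$$GMEP(\Psi,\Phi,\varphi)=\{x\in C:\Gamma(y,x)\le0\ \ \forall y\in C\}.\tag{3}$$
One inclusion follows from $(L_2)$. For the other, take $x$ in the right-hand side and put $y_t=ty+(1-t)x$. Then $0=\Gamma(y_t,y_t)\le t\Gamma(y_t,y)$, and $(L_3)$ gives $\Gamma(x,y)\ge0$. In particular, $\Omega$ is closed and convex.

We identify operators with their graphs. As in [21], define
$$A=\{(x,x^*)\in C\times E^*:\Gamma(x,y)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\}.$$
By $(L_2)$, $A$ is monotone. Also $A^{-1}0=GMEP(\Psi,\Phi,\varphi)$.

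**Definition 2.1.** For a monotone operator $M$, $\rho\in E^*$, $r>0$, $\varepsilon\ge0$ and a *centre* $c\in E$, let
$$R_M^\varepsilon(\rho,r,c)=\{(y,y^*)\in M:V(y-c,\rho-ry^*)\le\varepsilon\}.$$
We omit $c$ when $c=0$. We call $M$ *resolvable* if these sets are nonempty whenever $\varepsilon>0$.

In the setting of [7], the first components of $R^0_S(Jx,r)$ and $R^0_A(Jx,r)$ are $J_rx$ and $T_rx$.

**Remark 2.2.** Resolvability says that $rM$ is quasidense in the sense of Simons for every $r>0$. For maximal monotone operators this is equivalent to being of type (D) [22]. We use two known cases.

i. The subdifferential of a proper convex lower semicontinuous function is resolvable in every Banach space [22].

ii. If $E$ is reflexive and $M$ is maximal monotone, then $R^0_M(\rho,r,c)\ne\emptyset$, by Rockafellar's surjectivity theorem for arbitrary norms (see [23]). In a reflexive space $A$ is maximal monotone. This is proved in [21] for smooth strictly convex norms; every reflexive space has such a norm, and maximality does not depend on the norm.

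Define the 1-Lipschitz function $d_M$ and the *residual* by
$$d_M(x)=\inf_{(a,a^*)\in M}\big(\|a-x\|^2+\|a^*\|^2\big)^{1/2},\qquad \operatorname{res}=d_S+d_A .$$

**Definition 2.3.** A sequence $\{p_j\}$ is *approximating* if it is bounded and $\operatorname{res}(p_j)\to0$. Put
$$\mu=\inf_\Omega g,\qquad \nu=\inf\Big\{\liminf_j g(p_j):\{p_j\}\text{ is approximating}\Big\}\le\mu .$$
The problem is *well posed* if $\mu<\infty$ and there is $\hat x\in\Omega$ such that every approximating sequence with $\limsup g(p_j)\le\mu$ converges strongly to $\hat x$.

Applying the definition to minimizing sequences in $\Omega$ shows that then $\hat x=\Pi^f_\Omega\rho_0$. Some hypothesis of this kind is needed outside reflexive spaces. Indeed, by James's theorem every nonreflexive space has a closed hyperplane with no point of least norm.

**Lemma 2.4.** *Let $M$ be monotone.*

*i) If $(y,y^*)\in R^\varepsilon_M(\rho,r)$, then $r\|y^*\|\le\|\rho\|+\|y\|+\sqrt\varepsilon$ and*
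$$V(y,\rho)\le V(p,\rho)+\varepsilon+2r\langle p-y,y^*\rangle\qquad\forall p\in E .$$

*ii) If $M$ is resolvable, $\delta\ge0$, and $\langle a-y,a^*\rangle\ge-\delta(1+\|a\|)$ for all $(a,a^*)\in M$, then*
$$d_M(y)\le2\delta+\sqrt{2\delta(1+\|y\|)}.$$

*Proof.* i) Put $\eta=\rho-ry^*$. By (2), $\|\eta\|\le\|y\|+\sqrt\varepsilon$, which gives the first bound. The second follows from
$$V(y,\rho)-V(p,\rho)=V(y,\eta)-V(p,\eta)+2r\langle p-y,y^*\rangle .$$

ii) Take $(a,a^*)\in R^\varepsilon_M(0,1,y)$ and put $t=(\|a-y\|^2+\|a^*\|^2)^{1/2}$. Then
$$t^2\le\varepsilon-2\langle a-y,a^*\rangle\le\varepsilon+2\delta(1+\|y\|+t).$$
Hence $t\le2\delta+\sqrt{\varepsilon+2\delta(1+\|y\|)}$. Let $\varepsilon\downarrow0$. ∎

**Lemma 2.5.** *If an approximating sequence $\{p_j\}$ converges weakly to $x$, then $x\in\Omega$.*

*Proof.* There are $(a_j,a_j^*)\in S$ with $a_j\rightharpoonup x$ and $a_j^*\to0$. Monotonicity gives $\langle a-x,a^*\rangle\ge0$ for all $(a,a^*)\in S$, so $0\in Sx$.

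There are also $(b_j,b_j^*)\in A$ with $b_j\rightharpoonup x$ and $b_j^*\to0$. Thus $x\in C$, and for $y\in C$,
$$\Gamma(y,b_j)\le-\Gamma(b_j,y)\le\langle b_j-y,b_j^*\rangle\to0 .$$
By $(L_4)$, $\Gamma(y,x)\le0$. Now apply (3). ∎

Let $X$ be a Banach space. A *stable selection* on $X^*$ assigns a point $\pi(D)\in D$ to each nonempty weak\* compact convex set $D\subset X^*$, in such a way that $\{\pi(D_k)\}$ converges in norm whenever $D_0\supset D_1\supset\cdots$.

**Lemma 2.6.** *If $X$ is Asplund, then $X^*$ has a stable selection. If $|\cdot|$ is an equivalent locally uniformly convex dual norm on $X^*$, one may take for $\pi(D)$ the point of $D$ with least $|\cdot|$.*

*Proof.* Fix integers $m,j\ge1$. Start from the closed ball $B^0_{m,j}$ of radius $m$ about $0$ in $X^*$. While $B^\gamma_{m,j}\ne\emptyset$, obtain $B^{\gamma+1}_{m,j}$ by removing a nonempty relatively weak\* open subset of diameter less than $1/j$. At limit ordinals take intersections. These weak\* compact sets decrease to $\emptyset$. By compactness, every nonempty weak\* compact subset of $B^0_{m,j}$ meets a last one of them.

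Given $D$, let $m=m(D)$ be the least positive integer such that $D$ meets the ball of radius $m$, and let $D^0$ be the intersection. Recursively, let $\gamma_j(D)$ be the largest $\gamma$ with $D^{j-1}\cap B^\gamma_{m,j}\neq\emptyset$, and call this intersection $D^j$. It lies in $B^\gamma_{m,j}\setminus B^{\gamma+1}_{m,j}$, so its diameter is less than $1/j$. Let $\pi(D)$ be the unique point of $\bigcap_jD^j$.

Suppose that $\{D_k\}$ decreases. Then $m(D_k)$ is nondecreasing and bounded, hence eventually constant. From then on the sets $D_k^0$ decrease, so the ordinals $\gamma_1(D_k)$ are nonincreasing and eventually constant. By induction, each $\gamma_j(D_k)$ is eventually constant. For every $j$, the points $\pi(D_k)$ therefore lie eventually in one set of diameter less than $1/j$. They form a Cauchy sequence.

For the second assertion, let $d_k$ and $d$ be the least-norm points of $D_k$ and $\bigcap_kD_k$. The numbers $|d_k|$ are nondecreasing and at most $|d|$. A weak\* cluster point of $\{d_k\}$ lies in $\bigcap_kD_k$, so $|d_k|\to|d|$. Since $(d_k+d)/2\in D_k$, we also have $|d_k+d|\ge2|d_k|$. Hence $d_k\to d$. ∎

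Such a dual norm exists when $X$ is reflexive or $X^*$ is separable [20]. In that case $w+\pi(D-w)$ is the metric projection of $w$ onto $D$.

**Lemma 2.7.** *Let $Z_0$ be a separable Banach space with nonseparable dual.*

*i) The unit sphere of $Z_0^*$ has an uncountable subset whose points are more than $1/2$ apart.*

*ii) Let $\Delta$ be such a set and let $u_1,\dots,u_j\in Z_0^*$. There is $d\in\bigcap_i\ker u_i$ with $\|d\|\le1$ such that $\langle d,\chi\rangle>1/5$ for uncountably many $\chi\in\Delta$.*

*Proof.* i) Take a maximal subset of the sphere with this separation. If it were countable, its closed span would be a proper subspace, and Riesz's lemma would contradict maximality.

ii) Let $F=\operatorname{span}\{u_1,\dots,u_j\}$. Only countably many $\chi\in\Delta$ satisfy $\operatorname{dist}(\chi,F)\le1/5$, because their nearest points in $F$ are more than $1/10$ apart. For every other $\chi\in\Delta$, the restriction to $\bigcap_i\ker u_i$ has norm $\operatorname{dist}(\chi,F)>1/5$. So $\langle d,\chi\rangle>1/5$ for some $d$ in a fixed countable dense subset of the unit ball of this subspace. One $d$ serves uncountably many $\chi$. ∎

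## 3. Strong Convergence Theorem

**Theorem 3.1.** *Let $E$ be an Asplund space. Assume that $S$ and $A$ are resolvable and that $\Omega\cap\operatorname{dom}f\neq\emptyset$. Let $\pi$ be a stable selection on $E^*\times E^*$. Let $\alpha_n\in\mathbb R$ be arbitrary, and let $r_n,\varepsilon_n>0$ satisfy $r_n\to\infty$ and $\varepsilon_n\to0$. Choose $q_0,q_1\in E^*\times E^*$. For $n\ge1$ put*
$$w_n=q_n+\alpha_n(q_n-q_{n-1}),\qquad D_0=\{(u,v):\|u\|\le\sqrt{r_n},\ \|v\|\le\sqrt{r_n}\}.$$
*For $k=0,1,\dots$, as long as $D_k\ne\emptyset$, compute*
$$\begin{cases}
(u_k,v_k)=w_n+\pi(D_k-w_n),\\
(y_k,y_k^*)\in R_S^{\varepsilon_n}(\rho_0+u_k,r_n),\\
(z_k,z_k^*)\in R_A^{\varepsilon_n}(\rho_0+v_k,r_n),\\
s_k\text{ minimizing }V(\cdot,\rho_0-u_k-v_k)+6\sigma f\text{ over }E\text{ up to }\varepsilon_n,\\
D_{k+1}=\{(u,v)\in D_k:\langle s_k-y_k,u-u_k\rangle+\langle s_k-z_k,v-v_k\rangle\ge\varepsilon_n\}.
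\end{cases}\tag{4}$$
*When $D_{K+1}=\emptyset$, choose $\lambda_0,\dots,\lambda_K\ge0$ with sum $1$ such that*
$$\sqrt{r_n}\Big(\Big\|\sum_k\lambda_k(s_k-y_k)\Big\|+\Big\|\sum_k\lambda_k(s_k-z_k)\Big\|\Big)\le\varepsilon_n+\sum_k\lambda_k\big(\langle s_k-y_k,u_k\rangle+\langle s_k-z_k,v_k\rangle\big),\tag{5}$$
*and set $x_n=\sum_k\lambda_ks_k$ and $q_{n+1}=(u_K,v_K)$. Then the following hold.*

*(a) Every loop (4) is finite, and weights satisfying (5) exist. The sequence $\{x_n\}$ is bounded, $\operatorname{res}(x_n)=O(r_n^{-1/4})$, and $g(x_n)\to\nu\le\mu$.*

*(b) If the problem is well posed, then $\{x_n\}$ converges strongly to $\Pi^f_\Omega\rho_0$.*

*(c) If the norm of $E$ is locally uniformly convex, the following are equivalent: (i) $\{x_n\}$ converges strongly; (ii) $g$ attains its infimum on $\Omega$ and $\nu=\mu$; (iii) the problem is well posed.*

The point $s_k$ is an approximate generalized $f$-projection onto $E$, with $3\sigma$ in place of $\sigma$. We suppress the dependence of the quantities in (4) on $n$.

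*Proof.* We first show that the algorithm is well defined. Fix $n$ and $p\in\Omega\cap\operatorname{dom}f$. By monotonicity,
$$\langle p-y_k,y_k^*\rangle\le0,\qquad\langle p-z_k,z_k^*\rangle\le0 .\tag{6}$$
Since $(u_k,v_k)\in D_0$, Lemma 2.4 i) and (2) show that $\{y_k\}$ and $\{z_k\}$ are bounded. Comparing $s_k$ with $p$ and using an affine minorant of $f$ shows that $\{s_k\}$ is bounded.

The sets $D_k$ are weak\* compact, convex and decreasing. If none were empty, $\{(u_k,v_k)\}$ would converge in norm. But $(u_{k+1},v_{k+1})\in D_{k+1}$, so we would get
$$\varepsilon_n\le\langle s_k-y_k,u_{k+1}-u_k\rangle+\langle s_k-z_k,v_{k+1}-v_k\rangle\to0\quad(k\to\infty).$$
This is impossible. Hence $D_{K+1}=\emptyset$ for some $K$.

Let $L_k(u,v)$ be the affine expression in the definition of $D_{k+1}$. The image of $D_0$ under $(L_0,\dots,L_K)$ is convex and misses $[\varepsilon_n,\infty)^{K+1}$. Separation in $\mathbb R^{K+1}$ gives $\lambda_k\ge0$ with sum $1$ such that $\sum_k\lambda_kL_k\le\varepsilon_n$ on $D_0$. Taking the supremum over $D_0$ gives (5).

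Next, we derive the basic inequality. Put $Q=V(\cdot,\rho_0)$, so that
$$V(x,\rho_0+u)-V(p,\rho_0+u)=Q(x)-Q(p)-2\langle x-p,u\rangle .$$
For any $p\in E$, Lemma 2.4 i) and the choice of $s_k$ give
$$\begin{aligned}
Q(y_k)-2\langle y_k-p,u_k\rangle&\le Q(p)+\varepsilon_n+2r_n\langle p-y_k,y_k^*\rangle,\\
Q(z_k)-2\langle z_k-p,v_k\rangle&\le Q(p)+\varepsilon_n+2r_n\langle p-z_k,z_k^*\rangle,\\
Q(s_k)+6\sigma f(s_k)+2\langle s_k-p,u_k+v_k\rangle&\le Q(p)+6\sigma f(p)+\varepsilon_n .
\end{aligned}$$
Write $\bar y_n=\sum_k\lambda_ky_k$ and $\bar z_n=\sum_k\lambda_kz_k$, and define
$$\begin{aligned}
t_n&=\|x_n-\bar y_n\|+\|x_n-\bar z_n\|,\\
\Theta_n&=\sum_k\lambda_k\big(Q(s_k)+Q(y_k)+Q(z_k)+6\sigma f(s_k)\big),\\
\ell_n(p)&=\tfrac23r_n\sum_k\lambda_k\big(\langle p-y_k,y_k^*\rangle+\langle p-z_k,z_k^*\rangle\big).
\end{aligned}$$
Add the three inequalities, average with the weights $\lambda_k$ and use (5). This yields
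$$\Theta_n+2\sqrt{r_n}\,t_n\le3g(p)+3\ell_n(p)+5\varepsilon_n\qquad\forall p\in E .\tag{7}$$
By (6), which holds for every $p\in\Omega$, we have $\ell_n\le0$ on $\Omega$.

We now show that $\{x_n\}$ is approximating. Since $f$ has an affine minorant, there is a constant $\kappa$, independent of $n$, with
$$\Theta_n\ge\tfrac12\sum_k\lambda_k\big(\|s_k\|^2+\|y_k\|^2+\|z_k\|^2\big)-\kappa .$$
Taking a fixed $p\in\Omega\cap\operatorname{dom}f$ in (7), we obtain
$$\sum_k\lambda_k\big(\|s_k\|^2+\|y_k\|^2+\|z_k\|^2\big)=O(1),\qquad t_n=O(r_n^{-1/2}).\tag{8}$$
In particular, $\{x_n\}$, $\{\bar y_n\}$ and $\{\bar z_n\}$ are bounded. For $(a,a^*)\in S$, monotonicity gives
$$\langle a-\bar y_n,a^*\rangle\ge\sum_k\lambda_k\langle a-y_k,y_k^*\rangle\ge-\delta_n(1+\|a\|),$$
where $\delta_n=\sum_k\lambda_k(1+\|y_k\|)\|y_k^*\|$. By Lemma 2.4 i) and (8),
$$\delta_n\le\frac1{r_n}\sum_k\lambda_k(1+\|y_k\|)\big(\|\rho_0\|+\sqrt{r_n}+\|y_k\|+\sqrt{\varepsilon_n}\big)=O(r_n^{-1/2}).$$
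Lemma 2.4 ii) gives $d_S(\bar y_n)=O(r_n^{-1/4})$. In the same way, $d_A(\bar z_n)=O(r_n^{-1/4})$. Together with (8), this proves $\operatorname{res}(x_n)=O(r_n^{-1/4})$.

Next, we show that $g(x_n)\to\nu$. Let $L$ be a Lipschitz constant of $Q$ on a ball containing all $x_n,\bar y_n,\bar z_n$. By convexity,
$$3g(x_n)\le Q(x_n)+Q(\bar y_n)+Q(\bar z_n)+6\sigma f(x_n)+Lt_n\le\Theta_n+Lt_n .$$
For all $n$ with $2\sqrt{r_n}\ge L$, (7) therefore gives
$$g(x_n)\le g(p)+\ell_n(p)+2\varepsilon_n\qquad\forall p\in E .\tag{9}$$
Fix such an $n$ and an approximating sequence $\{p_j\}$. Choose $(a_j,a_j^*)\in S$ with $a_j-p_j\to0$ and $a_j^*\to0$. For each $k$,
$$\langle p_j-y_k,y_k^*\rangle\le\langle p_j-a_j,y_k^*\rangle+\langle a_j-y_k,a_j^*\rangle\to0 .$$
The same argument applies to $A$, so $\limsup_j\ell_n(p_j)\le0$. Hence (9) implies $g(x_n)\le\nu+2\varepsilon_n$. Since $\{x_n\}$ is itself approximating, $\liminf g(x_n)\ge\nu$. This proves (a), and (b) follows from Definition 2.3.

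Finally, let the norm be locally uniformly convex. For $x,p\in\operatorname{dom}f$, convexity of $f$ gives
$$\tfrac12g(p)+\tfrac12g(x)-g\big(\tfrac{p+x}2\big)\ge\tfrac12\|p\|^2+\tfrac12\|x\|^2-\big\|\tfrac{p+x}2\big\|^2\ge0 .$$
Consequently, for $x\in\operatorname{dom}f$,
$$\limsup_j g(p_j)\le g(x)\le\liminf_j g\big(\tfrac{p_j+x}2\big)\quad\Longrightarrow\quad p_j\to x .\tag{10}$$

If $x_n\to\hat x$, then $\hat x\in\Omega$ by Lemma 2.5, and $\mu\le g(\hat x)\le\nu\le\mu$. So (i) implies (ii).

Assume (ii) and let $\hat x$ minimize $g$ on $\Omega$. Let $\{p_j\}$ be approximating with $\limsup g(p_j)\le\mu$. For $M\in\{S,A\}$, choose $(a_j,a_j^*)\in M$ with $a_j-p_j\to0$ and $a_j^*\to0$. For every $(a,a^*)\in M$,
$$\big\langle a-\tfrac{a_j+\hat x}2,a^*\big\rangle\ge\tfrac12\langle a-a_j,a_j^*\rangle\ge-\|a_j^*\|(1+\|a_j\|)(1+\|a\|).$$
By Lemma 2.4 ii), $\{(p_j+\hat x)/2\}$ is approximating. The lower limit of $g$ along it is thus at least $\nu=g(\hat x)$, and (10) gives $p_j\to\hat x$. So (ii) implies (iii). By (b), (iii) implies (i). ∎

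**Corollary 3.2.** *Let $E$ be strictly convex with the Kadec–Klee property, and let $\Omega\cap\operatorname{dom}f\neq\emptyset$. Assume one of the following:*

*i) $E$ is reflexive;*

*ii) $E$ is Asplund, $S$ and $A$ are resolvable, and every approximating sequence has a weakly convergent subsequence.*

*Then the sequence $\{x_n\}$ of Theorem 3.1 converges strongly to $\Pi^f_\Omega\rho_0$.*

*Proof.* By Remark 2.2, i) implies ii). Assume ii), and let $\{p_j\}$ be approximating with $\limsup g(p_j)\le\mu$. Every subsequence has a further subsequence with a weak limit $\hat x$. By Lemma 2.5 and weak lower semicontinuity, $\hat x\in\Omega$ and $g(p_j)\to g(\hat x)=\mu$ along it. Since $g$ is strictly convex on its domain, $\hat x$ is the unique minimizer on $\Omega$.

Both $\|\cdot\|^2$ and $f$ are weakly lower semicontinuous, so $g(p_j)\to g(\hat x)$ forces $\|p_j\|\to\|\hat x\|$. The subsequence therefore converges strongly. Hence $p_j\to\hat x$, the problem is well posed, and Theorem 3.1(b) applies. ∎

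Case i) covers all the data allowed in [7, Theorem 3.1]. The next corollary returns to iterates of the form used in (1).

**Corollary 3.3.** *In Theorem 3.1, let the norm be locally uniformly convex and the problem well posed. Put $C_0=E$ and $C_n=\{z\in C_{n-1}:\ell_n(z)\le0\}$. If $p_n\in C_n$ and $g(p_n)\le\inf_{C_n}g+\varepsilon_n$, then $p_n\to\Pi^f_\Omega\rho_0$ strongly.*

*Proof.* Let $\hat x=\Pi^f_\Omega\rho_0$. Since $\Omega\subset C_n$, we have $\limsup g(p_n)\le g(\hat x)$. The midpoint of $p_n$ and $\hat x$ lies in $C_n$, so for large $n$, (9) gives
$$g\big(\tfrac{p_n+\hat x}2\big)\ge g(x_n)-2\varepsilon_n\to\nu=g(\hat x).$$
Apply (10). ∎

We turn to the converse. Fix $E$, $f$, $\sigma$ and $\rho_0$. A *resolvent method* is a deterministic rule which at step $n$ uses the earlier answers to choose a point $x_n\in E$ and a query $(M,\rho,r,c,\varepsilon)$, with $M\in\{S,A\}$ and $\varepsilon>0$. It then receives an element of $R^\varepsilon_M(\rho,r,c)$. No continuity or computability is required. The method *solves* a problem if $x_n\to\Pi^f_\Omega\rho_0$ for every admissible sequence of answers. The algorithm of Theorem 3.1 is such a method, using only the centre $0$: it repeats its latest output during each loop.

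A *test problem* has $\Psi=\Phi=\varphi=0$ and $S=N_B$, the normal cone operator of a closed convex set $B$. Then $A=N_C$, both operators are resolvable, $\Omega=B\cap C$, and $\operatorname{res}=\operatorname{dist}(\cdot,B)+\operatorname{dist}(\cdot,C)$.

**Theorem 3.4.** *Let $\sigma=3$ and $\rho_0=0$.*

*(a) If $E$ is not Asplund, there are an equivalent norm and $f\in E^*$ with the following property. For every resolvent method using only the centre $0$, there are a well-posed test problem and admissible answers for which $\{x_n\}$ does not converge to $\Pi^f_\Omega0$, even weakly.*

*(b) If $E$ contains an isomorphic copy of $\ell_1$, the same holds for the given norm and for methods using arbitrary centres.*

*Proof.* For continuous $f$, a test problem is well posed in each of the following cases.

- **(T1)** There are $q\in B\cap C$ and $\gamma>0$ with $\operatorname{dist}(x,C)\ge\gamma\|x-q\|$ for all $x\in B$. Here every approximating sequence converges to $q$.
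- **(T2)** $B$ is compact and $g$ has a unique minimizer $b$ on $B\cap C$. Here every approximating sequence is relatively compact and has its cluster points in $B\cap C$.

We answer the queries in phases $l=1,2,\dots$, and begin a new phase whenever the method chooses a point with $f(x_n)>1/2$. We arrange two things.

- If some phase never ends, all answers are admissible for a problem of type (T1) with $f(q)=1$.
- If there are infinitely many phases, all answers are admissible for a problem of type (T2) with $f(b)=0$.

In the first case $f(x_n)\le1/2$ eventually. In the second, $f(x_n)>1/2$ infinitely often. In neither case does $\{x_n\}$ converge weakly to the projection.

**(a)** Write $E=\mathbb R\times\mathbb R\times Z$, with $Z$ closed of codimension two, and use the norm $\|(t,s,z)\|=\max\{|t|,|s|,\|z\|\}$. The space $Z$ is not Asplund, so it has a separable closed subspace $Z_0$ with nonseparable dual. Put
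$$f(t,s,z)=s,\qquad e^*(t,s,z)=t,\qquad q=(1,1,0),\qquad b=(1,0,0),\qquad C=[b,q].$$
For a subset $P$ of the unit ball of $Z_0$, let
$$B(P)=\overline{\operatorname{conv}}\big(\{q\}\cup\{(1,0,z):z\in P\}\big).$$
Every $y\in B(P)$ satisfies $e^*(y)=1$ and $V(y,e^*)=0$. Hence, if $y$ maximizes $\rho$ on $B(P)$, then
$$\big(y,(\rho-e^*)/r\big)\in R^0_{N_{B(P)}}(\rho,r).\tag{11}$$

Queries to $A=N_C$ receive any admissible answer. For queries to $S$ we maintain a finite set $P$, initially empty, and an uncountable set $\Delta$, initially given by Lemma 2.7 i).

Suppose that the $j$th query to $S$ has functional $\rho$ and occurs in phase $l$. Define $u_j\in Z_0^*$ by $\langle z,u_j\rangle=\langle(0,0,z),\rho\rangle$. For $i<j$ we have already defined numbers $m_i\ge0$, with $m_i>0$ if $u_i\ne0$. We proceed as follows.

1. Take $d$ from Lemma 2.7 ii) for $u_1,\dots,u_j$, and replace $\Delta$ by $\{\chi\in\Delta:\langle d,\chi\rangle>1/5\}$.
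2. Choose $h\in Z_0$ with $\langle h,u_j\rangle>0$ if $u_j\neq0$, so small that $\|h\|\le1/10$ and $|\langle h,u_i\rangle|\le m_i$ for all $i<j$.
3. Add $2^{-l}(d+h)$ to $P$ and put $m_j=\max_{z\in P}\langle z,u_j\rangle$.
4. Answer by (11), with $y$ a maximizer of $\rho$ on the current polytope $B(P)$.

Every point $z$ added later satisfies $\langle z,u_j\rangle\le m_j$, and so does $z=0$. Let $P_\infty$ be the set of all points ever added. Then each chosen $y$ remains a maximizer on $B(P_\infty)$ and on $B(P_\infty\cup\{0\})$. The answers are thus admissible for both sets.

Suppose that phase $l$ never ends. Take $B=B(P_\infty)$ and $\gamma=2^{-l}/10$. For finitely many points of $P_\infty$, any $\chi$ that remains in $\Delta$ after they have been added is at least $\gamma$ at each of them. Hence $\|z\|\ge\gamma$ on $\operatorname{conv}P_\infty$. For $x=(1-\theta)q+\theta(1,0,z)$ with $z\in\operatorname{conv}P_\infty$ and $\theta\in[0,1]$,
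$$\operatorname{dist}(x,C)\ge\theta\|z\|\ge\gamma\theta=\gamma\|x-q\| .$$
Passing to the closure gives (T1).

If there are infinitely many phases, then $P_\infty$ is finite or a null sequence. The set $B=B(P_\infty\cup\{0\})$ is therefore compact, and it contains $C$. On $C$ we have $g(1,s,0)=1+6s$. So (T2) holds with minimizer $b$.

**(b)** Choose $e_0,e_1,\dots$ in the unit ball of $E$ and $\kappa>0$ with $\|\sum a_ie_i\|\ge\kappa\sum|a_i|$ for all finitely supported real sequences. By the Hahn–Banach theorem, any assignment of the values $0$ and $1$ to the $e_i$ extends to a functional of norm at most $1/\kappa$. Let $q=e_0$, and let $f\in E^*$ satisfy $f(e_0)=1$ and $f(e_i)=0$ for $i\ge1$.

We maintain finite sets $P_S,P_A$, initially empty, and a pool
$$F=\{p+\tau e_i:i\ge N\},$$
initially with $p=0$, $\tau=1$ and $N=1$. Put $W_M=\overline{\operatorname{conv}}(\{q\}\cup P_M\cup F)$ for $M\in\{S,A\}$. Every point of $W_M$ is a countable convex combination of these generators. Indeed, the positive face of the unit sphere of $\ell_1$ is closed, and so is the convex hull of a polytope and a bounded closed convex set.

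Given a query $(M,\rho,r,c,\varepsilon)$, take $(y,y^*)\in R^{\varepsilon/2}_{N_{W_M}}(\rho,r,c)$ and write $y$ as such a combination. The functional $y^*$ attains its maximum over $W_M$ at each generator of positive weight. A sufficiently long normalized finite truncation $y'$ therefore satisfies $(y',y^*)\in R^\varepsilon_{N_{W_M}}(\rho,r,c)$. We answer $(y',y^*)$.

We then choose $N'>N$ beyond all pool indices used in $y'$. We move the points $p+\tau e_i$ with $N\le i<N'$ from $F$ to $P_M$, and replace $N$ by $N'$. These indices are said to be *assigned to $M$*.

When a new phase begins, we replace $(p,\tau,N)$ by $(p+\frac\tau2e_N,\frac\tau2,N+1)$. Each point of the new pool is a midpoint of two points of the old one. Thus $W_S$ and $W_A$ decrease throughout the construction.

From now on let $P_S,P_A$ denote the sets of all points ever moved. If some phase never ends, put
$$B=\overline{\operatorname{conv}}(\{q\}\cup P_S),\qquad C=\overline{\operatorname{conv}}(\{q\}\cup P_A).$$
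Otherwise $p$ converges to a point $b$ with $\|b\|\le1$ and $f(b)=0$, and we add $b$ to the generators of both sets. In that case each pool lies within $2\tau$ of $b$, so $b$ belongs to every $W_M$.

In both cases $B$ lies in every $W_S$ and contains all points $y'$ returned for $S$. The same holds for $C$ and $A$. Hence all answers are admissible.

Let $\chi\in E^*$, with $\|\chi\|\le1/\kappa$, equal $1$ at $e_i$ if $i$ is assigned to $S$, and $0$ at the other $e_i$. The indices occurring in $p$ are never assigned. Therefore $\chi=0$ on $C$, and $\chi(p+\tau e_i)=\tau$ for each point $p+\tau e_i\in P_S$.

Suppose that there is a last phase, with parameter $\tau$. For $x=(1-\theta)q+\theta z$ with $z\in\operatorname{conv}P_S$ and $\theta\in[0,1]$,
$$\operatorname{dist}(x,C)\ge\kappa\chi(x)\ge\kappa\tau\theta\ge\tfrac12\kappa\tau\|x-q\| .$$
This gives (T1).

If there are infinitely many phases, then $P_S\cup\{q,b\}$ is countable and compact. So $B$ is compact and consists of countable convex combinations of these points. Since $\chi>0$ on $P_S$, we get $B\cap C=[b,q]$. Finally,
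$$g(b+\theta(q-b))=\|b+\theta(q-b)\|^2+6\theta .$$
The first term is 4-Lipschitz on $[0,1]$, so the sum is strictly increasing. Thus (T2) holds with minimizer $b$. ∎

**Corollary 3.5.** *Consider the well-posed problems for which $S$ and $A$ are resolvable.*

*i) $E$ is Asplund if and only if, for every equivalent norm and all $f,\sigma,\rho_0$, some resolvent method using only the centre $0$ solves all these problems.*

*ii) A Banach lattice, with any fixed equivalent norm, is Asplund if and only if, for all $f,\sigma,\rho_0$, some resolvent method solves all these problems.*

*Proof.* Combine Theorems 3.1 and 3.4. For ii), use Lotz's theorem that a Banach lattice containing no isomorphic copy of $\ell_1$ is Asplund (see [24]). ∎

## 4. Application

We specialize the results to three classes of problems.

### 4.1. Maximal monotone operators and equilibrium problems

Let $\Phi=0$ and $\varphi=0$, so that $\Omega=EP(\Psi)\cap S^{-1}0$, where $EP(\Psi)$ is the solution set of the equilibrium problem. Let $E$ be reflexive and strictly convex with the Kadec–Klee property. By Corollary 3.2, $x_n\to\Pi^f_\Omega\rho_0$ whenever $\Omega$ meets $\operatorname{dom}f$. The norm need not be smooth.

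### 4.2. Convex optimization problems

Let $\Psi=0$, $\Phi=0$ and $S=\partial h$, with $h$ proper, convex and lower semicontinuous. Both operators are subdifferentials. Hence Theorem 3.1 applies in every Asplund space to $\Omega=\operatorname{argmin}h\cap\operatorname{argmin}_C\varphi$, provided that this set meets $\operatorname{dom}f$.

Here is a case that involves no compactness. Let the norm be locally uniformly convex; $c_0$ has such an equivalent norm [20]. Let $h$ be the indicator function of a closed convex set $B$, let $\varphi=0$, and let $f$ be Lipschitz on bounded sets. Suppose that $C$ contains a ball of radius $\delta>0$ about a point $p\in B$.

If $y\in B$ and $\operatorname{dist}(y,C)<t$, write $y=c+e$ with $c\in C$ and $\|e\|<t$. Then
$$\frac{\delta y+tp}{\delta+t}=\frac{\delta c+t(p+\delta e/t)}{\delta+t}\in B\cap C .$$
So the distance to $\Omega$ tends to $0$ along every approximating sequence, and $\nu=\mu$. By Theorem 3.1(c), $\{x_n\}$ converges strongly if and only if $g$ attains its infimum on $B\cap C$. The limit is then $\Pi^f_{B\cap C}\rho_0$.

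### 4.3. Variational inequality problems

Let $E=c_0$ with any equivalent norm, let $\Psi=0$, and let $\Phi:c_0\to\ell_1$ be bounded, linear and monotone. Then $A=\Phi+\partial\tilde\varphi$, where $\tilde\varphi$ extends $\varphi$ by $+\infty$ outside $C$.

By Pitt's theorem $\Phi$ is compact, and weakly compact monotone linear operators are of type (D) [25]. The sum of two quasidense maximal monotone operators is quasidense if one of them is defined everywhere [22]. Hence $A$ is resolvable. Theorem 3.1 therefore applies to the mixed variational inequality for $(\Phi,\varphi,C)$ together with any resolvable $S$, whenever $\Omega$ meets $\operatorname{dom}f$.

## 5. Conclusion

Theorem 3.1 extends the strong approximation of the generalized $f$-projection in [7] from uniformly convex and uniformly smooth spaces to well-posed problems with resolvable operators in all Asplund spaces. These two conditions are automatic in the setting of [7]. The theorem also dispenses with $D(S)\subset C$, and it allows extended-valued $f$, arbitrary real inertial parameters and nonsummable tolerances tending to zero. Unlike [8–13], it requires neither reflexivity nor weakly compact level sets. By Corollary 3.5, the class of Asplund spaces cannot be enlarged if the result is to hold for all equivalent norms, and it cannot be enlarged among Banach lattices for any norm.

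The algorithm differs from (1), and we make no claim about (1) itself in nonreflexive spaces. We give no bound on the length of the loops (4) and do not claim that inertia accelerates them. For a prescribed norm on a non-Asplund space that does not contain $\ell_1$, our results do not decide whether some method solves all well-posed problems.
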